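# THE LIMITS OF CERTIFYING NON-MAXIMUM SUPPRESSION: ∀ℝ-COMPLETENESS AND THE OPTIMAL IoU LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A certificate for an object detector must account for Non-Maximum Suppression (NMS). Liu et al. (2026) enclose the outputs of YOLO in a hyperrectangle and apply a sound but incomplete test for object disappearance. We determine how far this test can be improved in the worst case. For one class, real box coordinates, and any fixed rational thresholds in $(0,1)$, we prove three results. (1) Complete NMS verification is ∀ℝ-complete, even over an $\ell_\infty$ ball. It therefore has no polynomial-time mixed-integer linear encoding unless NP = ∃ℝ. (2) The bound of Liu et al. is within $1-\eta$ of the true worst-case Intersection-over-Union (IoU), where $\eta$ is the suppression threshold, and guaranteeing any smaller constant loss is ∀ℝ-hard. (3) With $n$ boxes and $O(\log n)$-bit data, counterexamples can fill a positive fraction of the ball as small as $2^{-2^{\Theta(n)}}$, and no smaller.

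## 1 INTRODUCTION

A detector such as YOLO proposes many boxes and then uses NMS to remove duplicates. An object can thus disappear even when the network proposes a correct box for it. The probably approximately correct (PAC) framework of Liu et al. (2026) addresses this threat. It estimates a hyperrectangle $\mathcal Z$ of likely network outputs and looks for a *safe* box, one that is always correct and can only be suppressed by another correct box.

There are three natural ways to strengthen such a certificate:

1. **Completeness.** Decide exactly whether the object can disappear in $\mathcal Z$, preferably with the mixed-integer linear programs (MILPs) already used for ReLU networks.
2. **Tighter Bounds.** Accept incompleteness, but guarantee a certified IoU close to the true one.
3. **Smaller Error Rates.** Reduce the PAC error rate until it excludes every positive failure probability.

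The hardness of network verification says nothing about these questions, because $\mathcal Z$ has replaced the network. A lower bound faces two obstacles:

1. **Independent Coordinates**: The set $\mathcal Z$ imposes no relation between boxes. Every relation must come from overlaps, and those between surviving boxes are strict inequalities, which cannot copy a value exactly.
2. **A Single Object**: The specification concerns one ground truth box, so every constraint must influence what happens near it.

We overcome both with a grid of nearly congruent boxes that performs real arithmetic. Our contributions are:

- We prove that NMS verification over a hyperrectangle is ∀ℝ-complete (Theorem 1). Unless NP = ∃ℝ, **this post-processing step is harder to verify exactly than a ReLU network with linear specifications**.
- We show that the safe-box bound loses at most $1-\eta$ in IoU (Proposition 1). No polynomial-time or MILP-based verifier guarantees a smaller constant, unless P = NP or NP = ∃ℝ respectively (Theorem 2).
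- We show that the least positive failure probability under uniform noise is $2^{-2^{\Theta(n)}}$ for $n$ boxes with $O(\log n)$-bit data (Theorem 3).

**Remark 1.** *These are worst-case results for real coordinates and a growing number of boxes. They are compatible with the good empirical performance of the safe-box test.*

## 2 RELATED WORK

**Verification of neural networks.** Finding a violation of a linear specification of a ReLU network is NP-complete (Katz et al., 2017; Sälzer & Lange, 2021), and the problem has compact MILP encodings (Tjeng et al., 2019).

**Verification of object detection.** Cohen et al. (2024) and Elboher et al. (2024) certify IoU without NMS. Brückner et al. (2026) obtain optimal IoU bounds for individual boxes and leave NMS to future work. The closest work is Liu et al. (2026), whose problem we study. We know of no published complexity lower bound for it.

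**Hardness over the reals.** Abrahamsen et al. (2020) prove ∃ℝ-completeness of packing problems with rotations or curved boundaries. We borrow their idea of transmitting a real value through pieces that push each other. Our rows and columns resemble the grid tiling reductions of Marx & Sidiropoulos (2014). Miltzow & Schmiermann (2021) show that addition, a convex inequality and a concave inequality suffice for hardness. This principle guides our design, but their theorem needs exact equations.

Squaring by means of inversions appears in Abrahamsen et al. (2018). McDiarmid & Müller (2013) prove tight doubly exponential coordinate bounds for disk and segment graphs. Passing Boolean signals through a greedy selection goes back to Cook (1985). Our contribution is to obtain the arithmetic from IoU comparisons of independent axis-parallel boxes.

## 3 PRELIMINARIES

### 3.1 NMS AND OBJECT DISAPPEARANCE

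Fix rational thresholds $\eta,\iota,\tau\in(0,1)$. We work with one class. An output $\boldsymbol z\in\mathbb R^{5n}$ lists $n$ boxes, each with center $(x_i,y_i)$, sides $w_i,h_i>0$, and confidence $c_i$. Two boxes *conflict* if their IoU is at least $\eta$. Put

$$\theta=\frac{\eta}{1+\eta},\qquad d=1-2\theta=\frac{1-\eta}{1+\eta}.$$

Writing $|\cdot|$ for area, boxes $A,B$ conflict exactly when $|A\cap B|\ge\theta(|A|+|B|)$.

NMS scans the boxes with $c_i\ge\iota$ by decreasing confidence, breaking ties by index. It keeps a box unless that box conflicts with an earlier kept box. Let $\mathrm N(\boldsymbol z)$ be the kept set. For a ground truth box $box_{\rm gt}$, define

$$V(\mathcal Z)=\inf_{\boldsymbol z\in\mathcal Z}\ \max_{B\in \mathrm N(\boldsymbol z)}\mathrm{IoU}(B,box_{\rm gt}),$$

with $\max\emptyset=0$. A *counterexample* is a point of $\mathcal Z$ where the maximum is below $\tau$.

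### 3.2 REAL FEASIBILITY

The class ∃ℝ consists of the problems that reduce in polynomial time to the existential theory of the reals, and ∀ℝ consists of their complements. It is known that NP ⊆ ∃ℝ, and the inclusion is believed to be strict. We use two published facts.

**Fact 1** (Schaefer & Štefankovič, 2017; see Matoušek, 2014, Proposition 3.5). *It is ∃ℝ-complete to decide whether a system $p_1>0,\dots,p_s>0$ has a real solution, where each $p_i$ is a sum of monomials with binary integer coefficients and unary exponents.*

**Fact 2** (Basu et al., 2006, Theorem 13.15). *A solvable system of strict inequalities of degree at most two, in $k$ variables with $b$-bit integer coefficients, has a rational solution whose coordinates have $b\,2^{O(k)}$ bits.*

## 4 LOWER-BOUND FRAMEWORK FOR NMS VERIFICATION

**Definition 1** (NMS Verification Problem). Given a closed rational hyperrectangle $\mathcal Z$ of outputs and a rational $box_{\rm gt}$, decide whether $V(\mathcal Z)\ge\tau$.

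Lemmas 2 and 5 of Liu et al. (2026) give the certified bound $S(\mathcal Z)=\max_i\min\{\tau_1(i),\tau_2(i)\}$. Here

$$\tau_1(i)=\inf_{\boldsymbol z\in\mathcal Z}\mathrm{IoU}(box_i,box_{\rm gt})\,\mathbb I(c_i\ge\iota).$$

The number $\tau_2(i)$ is the infimum of $\mathrm{IoU}(box_j,box_{\rm gt})$ over all $\boldsymbol z\in\mathcal Z$ and $j\ne i$ for which $box_j$ conflicts with $box_i$ and $c_j\ge\max\{c_i,\iota\}$. It is $1$ if there are none. Let $M(\mathcal Z)=\max_i\tau_1(i)$.

**Proposition 1** (Upper Bounds).

*(a) NMS verification is in ∀ℝ. It is in coNP if all $y_i$ and $h_i$ are fixed.*

*(b) Every hyperrectangle satisfies $M-(1-\eta)\le S\le V\le M$. The value $M$ can be approximated to any fixed accuracy in polynomial time.*

Our lower bounds come from a reduction in three parts.

**Part 1: Arithmetic.** Rewrite a polynomial system as a list of strict inequalities with at most three terms each.

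**Part 2: Geometry.** Represent each inequality by a row of boxes and each variable by a column.

**Part 3: Suppression.** Add boxes so that one target is suppressed exactly when all geometric constraints hold.

## 5 THE REDUCTION TO NMS VERIFICATION

This section gives the construction and its guarantees. All proofs are in the appendix.

### 5.1 ARITHMETIC WITH STRICT INEQUALITIES (PART 1)

Let $\psi(s)=-s/(1-s)$, a decreasing involution of $(-\infty,1)$. A *program* is a sequence of the instructions in Table 1, where $g$ is a new name and $a,b$ are distinct earlier names. A *run* is a choice of inputs for which all values lie in $(-1,1)$. It is *accepting* if all tests hold. A program *accepts near zero* if it has accepting runs whose values are all arbitrarily close to $0$.

Table 1: Instructions and their inequalities.

| Instruction | Row defining $g^+$ | Row defining $g^-$ | Other row |
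|---|---|---|---|
| input $g$ | $0<g^++g^-$ | the same row | |
| $g:=-a$ | $a^-<g^+$ | $a^+<g^-$ | |
| $g:=-(a+b)$ | $a^-+b^-<g^+$ | $a^++b^+<g^-$ | |
| $g:=\psi(a)$ | $\psi(g^+)+a^-<0$ | $0<\psi(a^+)+g^-$ | |
| test $a>0$ | | | $a^-<0$ |

**Lemma 1** (Programs). *A system as in Fact 1 can be converted in polynomial time into a program that accepts near zero if the system is solvable, and has no accepting run otherwise.*

Each value $g$ gets a *plus variable* $g^+$ and a *minus variable* $g^-$, intended as upper bounds on $g$ and $-g$. Table 1 produces a list of inequalities, called *rows*, in program order.

**Proposition 2** (Guarantee for Part 1).

*(a) Every solution of the rows in $(-1,1)$ yields an accepting run with $-g^-<g<g^+$ for all $g$.*

*(b) If the program accepts near zero, the rows have solutions arbitrarily close to $0$.*

A value is live from its creation through its last use. We assign registers $1,\dots,r$ so that values live at the same instruction have different registers. Let $m$ be the number of rows.

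### 5.2 INEQUALITIES FROM OVERLAPS (PART 2)

Suppose the horizontal ranges of $A,B$ overlap without nesting, and their vertical ranges overlap in length $o>0$. Then they conflict exactly when $|x_A-x_B|\le D(A,B)$, where

$$D(A,B)=\frac{w_A+w_B}{2}-\theta\,\frac{|A|+|B|}{o}.\tag{1}$$

For aligned unit squares, $D=d$.

We choose a small rational constant $\sigma>0$, then a much smaller rational constant $\varepsilon_0>0$. Neither depends on the program. Let $\varepsilon=\varepsilon_0/n$, where $n$ is the final number of boxes. We first give nominal coordinates and then their intervals.

Table 2: Box types. The offset is vertical, measured from the axis of the row.

| Type | Width | Height | Offset | Width may only | Height may only |
|---|---|---|---|---|---|
| pin | $1$ | $1$ | $0$ | grow | grow |
| spacer | $1$ | $1-4\sigma$ | $0$ | grow | grow |
| link | $1$ | $1+4\sigma$ | $0$ | grow | shrink |
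| ramp | $1$ | $1+8\sigma$ | $\pm5\sigma$ | grow | shrink |
| probe | $1$ | $1+8\sigma$ | $\pm5\sigma$ | shrink | shrink |
| coupler | $1+30\sigma$ | $1$ | | shrink | grow |

**Rows.** Let $K=4r+4$. Row $i$ occupies the *sites* $(k,2i)$ with $|k|\le K$. It has pins at $k\equiv0\pmod 4$, spacers at $k\equiv2\pmod4$, and links at odd $k$. Two sites are *adjacent* if their distance is $1$.

**Wires.** A value in register $\rho$ uses column $-4\rho$ for its plus variable and column $4\rho$ for its minus variable. The *wire* of a variable runs in its column from its defining row to the last row containing it. One more wire, the *spine*, runs through all rows in column $0$. We put a coupler at the site between each two consecutive pins of a wire.

**Left-hand terms.** Each term has the form $u$ or $\psi(u)$ for a variable $u$. For a left-hand term whose variable is in column $k$, replace the link at $k+1$ by a ramp. Its offset is $+5\sigma$ for $u$ and $-5\sigma$ for $\psi(u)$.

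**Right-hand terms.** Each row has two special pins called *stops*. The left stop is the pin of the plus variable on the right-hand side, or the pin at $-K$ if there is none. The right stop is defined likewise from the minus variable and $K$. By Table 1, the pins of all left-hand terms lie strictly between the stops.

Each stop gets a probe at the adjacent site toward the spine. That site also holds a link, the probe's *host*. The probe's offset is $-5\sigma$ if the stop represents a term $\psi(u)$, and $+5\sigma$ otherwise. Schematically:

```
stop  link  spacer  link  pin  ramp  spacer ... spacer  link  stop
      probe                                             probe
```

The boxes other than probes form the *skeleton*.

**Nominal positions.** The pins of the spine have $x=0$. Consecutive skeleton boxes in a row are at horizontal distance exactly $D$, and so are each probe and its stop. Let $E=1-\theta(2+30\sigma)$. Row $i$ has axis $y=2E(i-m)$. A coupler lies midway between two axes, at the abscissa that its pins would have in rows without ramps.

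**Intervals.** Every coordinate has an interval of length $2\varepsilon$, so $\mathcal Z$ is an $\ell_\infty$ ball. The following coordinates are *one-sided*, meaning that the nominal value is an endpoint:

- Widths and heights change only as Table 2 allows.
- Vertically, a ramp may only move toward its axis, and a probe only away from it.
- Horizontally, a probe may only move away from its stop.
- Vertically, a pin in column $\pm K$ may only move down.

All other intervals are centered at the nominal value.

A pin displaced upward by $e$ has the *reading*

$$U(e)=\frac{2e}{1-\sigma+e}.$$

Near $0$, this function is increasing and satisfies $U(-e)=\psi(U(e))$.

**Definition 2** (Consistency). A point $\boldsymbol z\in\mathcal Z$ is *consistent* if no two skeleton boxes at adjacent sites conflict, and every probe conflicts with its stop.

**Proposition 3** (Guarantee for Part 2).

*(a) If $\boldsymbol z$ is consistent, assigning to each variable the reading of its pin in its defining row solves all rows.*

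*(b) If the rows have solutions arbitrarily close to $0$, the consistent points have positive volume. One of them has all sizes and confidences nominal.*

### 5.3 COLLECTING THE CONSTRAINTS AT ONE OBJECT (PART 3)

The top pin of the spine, centered at the origin, is the *root*. Every other skeleton box $A$ has a *parent* $\pi(A)$. For a coupler or a pin of the spine, it is the skeleton box at the site above. For any other box, it is the next skeleton box in its row toward the spine.

**Relays.** Let $\lambda=4\eta/(3+\eta)$. For each non-root skeleton box $A$, add a *relay* centered midway between the nominal centers of $A$ and $\pi(A)$. Its side along the direction from the site of $A$ to that of $\pi(A)$ is $\lambda$. Its nominal area is

$$\eta\,\bigl(\max\{|A|,|\pi(A)|\}+\sigma\bigr),\tag{2}$$

computed from nominal sizes.

**Target.** Add a unit square centered at $(0,t)$, where $t\in[d/2,d)$ is a rational constant chosen before $\sigma$.

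**Order.** For $i=1,\dots,m$, list the couplers just below row $i$, then the skeleton boxes of row $i$ by decreasing $|k|$. Immediately after each box, insert its relay and probe, if it has them. Put the target last. Every box precedes its parent.

The $j$-th box has nominal confidence $1-3j\varepsilon$. For $\varepsilon_0\le(1-\iota)/4$, all confidences are at least $\iota$, and their order is the same throughout $\mathcal Z$.

**Proposition 4** (Guarantee for Part 3). *If $\boldsymbol z\in\mathcal Z$ is consistent, $\mathrm N(\boldsymbol z)$ is exactly the skeleton. Otherwise $\mathrm N(\boldsymbol z)$ contains the target.*

### 5.4 THE GUARANTEES FOR THE ENTIRE REDUCTION

Call an instance *regular* if $\mathcal Z$ is an $\ell_\infty$ ball of positive radius, all side lengths lie in $[\eta,2]$, and all input numbers have $O(\log n)$ bits.

**Theorem 1** (Complete Verification). *For all fixed rational $\eta,\iota,\tau\in(0,1)$, NMS verification is ∀ℝ-complete, even on regular instances. It is also ∀ℝ-complete when sizes and confidences are fixed and only the centers are uncertain.*

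Unless NP = ∃ℝ, the search for a counterexample therefore has no polynomial-time many-one reduction to MILP feasibility or to ReLU network reachability. By Proposition 1(a), this obstruction requires uncertainty along both axes.

**Theorem 2** (Optimal IoU Loss). *Fix rational $\eta,\iota\in(0,1)$ and $0<\delta<(1-\eta)/2$. On regular instances, it is ∀ℝ-hard to distinguish $V\ge1-\delta$ from $V\le\eta+\delta$.*

*Consequently, suppose a verifier always returns a number in $[V-\ell,V]$ for a constant $\ell<1-\eta$. If it runs in polynomial time, then P = NP. If its answer is the minimum of a MILP constructed in polynomial time, then NP = ∃ℝ.*

Proposition 1(b) shows that the safe-box bound attains $\ell=1-\eta$. At the value $\eta=0.45$ used by Liu et al., the optimal worst-case loss is $0.55$.

## 6 AN EXPLICIT FAMILY WITH RARE COUNTEREXAMPLES

For a full-dimensional $\mathcal Z$, let $p(\mathcal Z)$ be the probability that a uniform point of $\mathcal Z$ is a counterexample.

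**Theorem 3** (Least Positive Failure Probability). *Fix rational $\eta,\iota,\tau\in(0,1)$.*

*(a) For infinitely many $n$, there is a regular instance with $n$ boxes and $0<p(\mathcal Z)\le2^{-2^{\Omega(n)}}$. Every rational counterexample has a coordinate with $2^{\Omega(n)}$ bits.*

*(b) Every full-dimensional instance with $n$ boxes and $b$-bit data has $p(\mathcal Z)=0$ or $p(\mathcal Z)\ge2^{-b\,2^{O(n)}}$.*

Take the identity map as the network, with uniform noise on the ball in (a). The resulting detector fails with positive probability, yet it is PAC-safe down to a doubly exponentially small error rate. Independent sampling needs doubly exponentially many draws in expectation to see a failure.

## 7 CONCLUSION

Replacing a detection network by a hyperrectangle leaves a ∀ℝ-complete verification problem. The safe-box bound of Liu et al. has the best worst-case additive loss available to polynomial-time or MILP-based verifiers, under the assumptions of Theorem 2. Excluding all positive failure probabilities can require a doubly exponentially small PAC error rate.

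**Limitations and Future Directions:** Our instances are constructed and rely on exact comparisons with $\eta$. With fixed-precision coordinates, verification is in coNP. Theorem 2 leaves room for better bounds on typical images. We do not know whether ∀ℝ-hardness persists when all boxes are congruent.

# A APPENDIX

Section B proves the upper bounds. Sections C and D treat Part 1, Section E treats Part 2, and Section F treats Part 3. Sections G and H prove the theorems. Constants in $O(\sigma)$ and $O(\varepsilon)$ depend only on the fixed thresholds.

# B THE PROOF OF PROPOSITION 1

*Proof.* (a) Introduce a Boolean variable for each box. Require it to be true exactly when $c_i\ge\iota$ and no earlier box with a true variable conflicts with box $i$. These conditions determine $\mathrm N(\boldsymbol z)$ uniquely. Each comparison of an IoU with a threshold is a constant-size Boolean combination of inequalities of degree at most two. Thus the existence of a counterexample is an existential sentence of polynomial size.

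If all $y_i,h_i$ are fixed, every atom is linear. We can then guess the truth values of the atoms and check them by linear programming.

(b) The function minimized in $\tau_1(i)$ depends only on box $i$. Since $\mathcal Z$ is a product, all these infima can be approached simultaneously. Hence $V\le M$. The inequality $S\le V$ is the soundness result of Liu et al. (2026, Lemmas 4 and 5).

The function $1-\mathrm{IoU}$ is a metric (Marczewski & Steinhaus, 1958). So if $box_j$ conflicts with $box_i$, then

$$\mathrm{IoU}(box_j,box_{\rm gt})\ge\mathrm{IoU}(box_i,box_{\rm gt})-(1-\eta)\ge\tau_1(i)-(1-\eta).$$

This gives $\tau_2(i)\ge\tau_1(i)-(1-\eta)$, and so $S\ge M-(1-\eta)$.

Finally, each $\tau_1(i)$ can be approximated by bisection. Each step decides a sentence with five variables and constantly many quadratic atoms, which takes polynomial time. □

# C THE PROOF OF LEMMA 1

*Proof.* Two negations copy a value, so programs can add, subtract and double. Let $\mu(s)=-\psi(s)$. Then $\mu(\mu(s))=s/(1-2s)$, and

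$$\mu(\mu(s))+\mu(\mu(-s))=\frac{4s^2}{1-4s^2}.$$

Therefore, whenever all steps are defined,

$$4s^2=\psi\bigl(-[\mu(\mu(s))+\mu(\mu(-s))]\bigr).\tag{3}$$

It follows that $8ab=4(a+b)^2-4a^2-4b^2$ takes constantly many instructions.

We may assume that no $p_i$ is the zero polynomial. Using a new variable $X_0$, homogenize the $p_i$ to polynomials $P_i$ of a common degree $q\ge1$. The original system is solvable exactly when $X_0>0$, $P_1>0,\dots,P_s>0$ is.

The program reads the variables and computes each $8^{q-1}P_i$, handling coefficients by doubling and adding. It tests these values and $X_0$ for positivity. Its length is polynomial, and any accepting run gives a solution.

Conversely, every positive multiple of a solution of the homogeneous system is a solution. Near the zero input, every value of the program is defined and continuous, and it vanishes at zero. Scaling a solution toward zero thus shows that the program accepts near zero. □

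# D THE PROOF OF PROPOSITION 2

*Proof.* (a) We maintain $-g^-<g<g^+$ in program order. This also keeps all values in $(-1,1)$. For an input, its row says that the interval is nonempty, and we choose any point in it. The two linear instructions preserve the bounds directly.

For $g=\psi(a)$, we have $g>\psi(a^+)>-g^-$. Also $\psi(g^+)<-a^-<a$, and applying $\psi$ gives $g^+>g$. For a test, $a>-a^->0$.

(b) Given an accepting run, put $g^\pm=\pm g+\delta_g$ with $\delta_g>0$. Input rows hold automatically. For any fixed small $\delta_g$, the other rows defining $g^\pm$ hold strictly when the arguments have zero slack. By continuity, they hold when those slacks are small and positive. A test row holds when $\delta_a<a$. We can therefore choose the slacks in reverse program order, each as small as we wish. □

# E THE PROOF OF PROPOSITION 3

*Proof.* **Step 1: The overlap pattern is constant on $\mathcal Z$.** Boxes at horizontally adjacent sites have sides $1+O(\sigma)$ and horizontal distance $d+O(\sigma)$. Since $0<d<1$, formula (1) applies to them.

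In the pairs pin–link, spacer–link and spacer–ramp, the vertical range of the first box lies inside that of the second, with nominal margin at least $\sigma$. We call these pairs *nested*, with an inner and an outer box.

In the pairs pin–ramp and stop–probe, each vertical range protrudes from the other by at least $\sigma$ nominally. We call these pairs *staggered*. They have $o=(h_A+h_B)/2-|y_A-y_B|$, with nominal value $1-\sigma$.

Replacing a link by a ramp changes the distance between the two surrounding pins by

$$\theta\left(\frac{6\sigma+4\sigma^2}{1-\sigma}+\frac{4\sigma}{1-4\sigma}\right)<5.5\,\sigma\qquad(\sigma\le1/100).$$

A row has at most two ramps. So the horizontal range of a pin lies inside that of each adjacent coupler, with nominal margin at least $15\sigma-11\sigma$. All these relations persist on $\mathcal Z$ when $\varepsilon_0$ is small relative to $\sigma$.

**Step 2: Each row gives one inequality.** Let $B_0,\dots,B_N$ be the skeleton boxes of a row from its left stop to its right stop. Let $Q,Q'$ be the left and right probes. Consistency requires

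$$x_{B_{j+1}}-x_{B_j}>D(B_j,B_{j+1}),\qquad x_Q-x_{B_0}\le D(B_0,Q),\qquad x_{B_N}-x_{Q'}\le D(B_N,Q').$$

Adding these inequalities gives $G<0$, where

$$G=\sum_{j=0}^{N-1}D(B_j,B_{j+1})-D(B_0,Q)-D(B_N,Q')+x_Q-x_{Q'}.\tag{4}$$

At the nominal point, $G=0$. The horizontal positions of the skeleton do not occur in $G$.

**Step 3: One-sided changes cannot decrease $G$.** From (1),

$$\frac{\partial D}{\partial w_A}=\frac12-\frac{\theta h_A}{o}=\frac12-\theta+O(\sigma)>0.$$

So $G$ increases with the widths of $B_1,\dots,B_{N-1}$ and decreases with the widths of the probes.

The width of a stop $P$ occurs in two terms of opposite sign. Its vertical overlap with the host is $h_P$, and its overlap with the probe is some $o<h_P$. Hence $\partial G/\partial w_P=\theta(h_P/o-1)>0$.

For heights,

$$\frac{\partial D}{\partial h_A}=\begin{cases}\theta|B|/h_A^2=\theta+O(\sigma)&\text{if $A$ is inner},\\[2pt]-\theta w_A/o=-\theta+O(\sigma)&\text{if $A$ is outer},\\[2pt]\dfrac{\theta\,(|A|+|B|-2w_Ao)}{2o^2}=\dfrac{\theta\,(10\sigma+O(\varepsilon))}{2o^2}&\text{if the pair is staggered}.\end{cases}$$

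The last expression is positive and $O(\sigma)$. Every $B_j$ belongs to a nested pair in the sum (4). Pins and spacers are inner in all their nested pairs, while links and ramps are outer. Thus $G$ increases with the heights of pins and spacers, and decreases with the heights of links, ramps and probes.

Finally, $D$ increases with $o$ when sizes are fixed. Moving a ramp toward its axis increases $o$ in a term with positive sign. Moving a probe away from its axis decreases $o$ in a term with negative sign, as does lowering a stop in column $\pm K$. Moving a probe horizontally away from its stop increases $x_Q-x_{Q'}$. This covers all one-sided coordinates occurring in $G$.

**Step 4: The inequality is the intended row.** Reset all one-sided coordinates to their nominal values. Nested pairs then have their nominal $D$, as do the stop–probe pairs in columns $\pm K$. Each remaining staggered pair represents a term. If its pin is displaced by $e$ and its offset is $\pm5\sigma$, its $D$ exceeds the nominal value by

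$$\theta(2+8\sigma)\left(\frac1{1-\sigma}-\frac1{1-\sigma\pm e}\right)=\gamma\,U(\pm e),\qquad\gamma=\frac{\theta(1+4\sigma)}{1-\sigma}.$$

Since $U(-e)=\psi(U(e))$, after the reset we have

$$G=\gamma\,(\text{left-hand side}-\text{right-hand side}),\tag{5}$$

evaluated at the readings of this row's pins. By Steps 2 and 3, the readings at any consistent point satisfy the row.

**Step 5: Proof of (a).** Apply (1) with the axes exchanged to a pin and an adjacent coupler. The pin is inner, and the nominal critical distance is $E$. By the derivatives in Step 3, the permitted size changes can only increase this distance. At a consistent point, displacements and readings therefore increase up each wire.

In Table 1, a row remains true when a variable that it does not define is decreased. The defining row of a variable is the lowest row of its wire. Replacing every reading by the reading in the defining row thus preserves all rows.

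**Step 6: Proof of (b).** Take a small solution and keep all sizes, confidences and one-sided coordinates nominal. For each variable, choose $e$ so that $U(e)$ is its value. Use $e=0$ for the spine. Raise the box at site $(k,j)$ of each wire by $e+j\nu$, where $\nu>0$. No coupler then conflicts with an adjacent pin. By (5) and continuity, every row has $G<0$ when $\nu$ is small.

In each row, let $\xi=-G/(N+2)>0$. Put $x_{B_0}=x_Q-D(B_0,Q)+\xi$. Place all consecutive skeleton boxes of the row, including those outside the stops, at distance $D+\xi$. Then (4) gives

$$x_{B_N}-x_{Q'}=G+D(B_N,Q')+(N+1)\xi=D(B_N,Q')-\xi.$$

All consistency conditions now hold strictly. As the solution and $\nu$ tend to zero, so do all displacements. Only coordinates with centered intervals have moved, so the point eventually lies in $\mathcal Z$. By strictness, a neighborhood of it in $\mathcal Z$ is consistent, and this neighborhood has positive volume. □

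# F THE PROOF OF PROPOSITION 4

We first list the possible conflicts. Call skeleton boxes and probes *main* boxes.

**Lemma 2.** *The following hold at every point of $\mathcal Z$.*

1. *Main boxes at the same site conflict. Main boxes at distinct nonadjacent sites do not.*
2. *The relay of $A$ conflicts with $A$ and $\pi(A)$. Any other box conflicting with it is a probe at the site of $\pi(A)$.*
3. *The target conflicts with the root and with no other box.*

*Proof.* **The limiting picture.** Set $\sigma=\varepsilon=0$. Main boxes become unit squares on a lattice of spacing $d$. Two unit squares conflict exactly when their intersection has area at least $1-d$. Squares at distinct nonadjacent sites intersect in area at most $(1-d)^2$.

The target meets the root in area $1-t>1-d$. It meets every other main box in area less than $1-d$, since it has either a vertical offset above $d$, or a horizontal offset of at least $d$ and a positive vertical offset.

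A relay has sides $\lambda$ and $\lambda'=(3+\eta)/4$, and area $\eta$. Its IoU with a unit square is strictly below $\eta$ unless the square contains it. Containment requires center offsets of at most $(1-\lambda)/2$ along the relay's lattice edge and $(1-\lambda')/2$ across it. Direct substitution gives

$$0<\frac{1-\lambda'}2<\frac d2<\frac{1-\lambda}2<d.$$

So a relay lies in the interior of the squares at the two ends of its edge, and is contained in no other lattice square. It is not contained in the target either: the vertical offset is at least $d/2$ for a horizontal edge and at least $d$ for a vertical edge.

Two relays conflict only if their intersection has area at least $2\theta\eta=\eta(1-d)$. Parallel relays are translates by at least $d$ along some axis, and their sides are less than $1$. Their intersection therefore has area less than $\eta(1-d)$. Perpendicular relays intersect in area at most $\lambda^2$. The inequality $\lambda^2<2\theta\eta$ is equivalent to $(1-\eta)^2>0$.

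**Stability.** Throughout $\mathcal Z$, side lengths differ from their limits by $O(\sigma)$. By Step 1 of Section E, two boxes whose limiting centers are at distance $R$ have relative position within $O(\sigma)(1+R)$ of the limit. Pairs with $R\ge3$ therefore stay disjoint. The other pairs form finitely many configurations up to translation, from a list independent of the program. Hence one small $\sigma$ preserves all the strict inequalities and interior containments above. It also makes boxes at the same site conflict.

**Relay areas.** The relay of $A$ lies inside $A$ and $\pi(A)$. Its IoU with each is an area ratio, which exceeds $\eta$ by (2).

It remains to exclude a probe at the site of $A$. In that case $A$ is a link and $\pi(A)$ is a spacer. The IoU of the relay and the probe is at most their area ratio,

$$\eta\,\frac{1+5\sigma}{1+8\sigma}+O(\varepsilon)<\eta.$$

Both comparisons hold throughout $\mathcal Z$ for small $\varepsilon_0$. □

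*Proof of Proposition 4.* If $\boldsymbol z$ is consistent, no two skeleton boxes conflict. Every other box conflicts with an earlier skeleton box. Induction along the scan shows that exactly the skeleton is kept.

Conversely, suppose the target is suppressed. Then the root is kept. We claim that if a non-root skeleton box $A$ is suppressed, so is $\pi(A)$. The relay of $A$ precedes $\pi(A)$, so if the relay is kept, it suppresses $\pi(A)$. Otherwise it conflicts with an earlier kept box. By Lemma 2, that box is a probe at the site of $\pi(A)$, and it suppresses $\pi(A)$. This proves the claim.

Following parents always leads to the root, so the whole skeleton is kept. In particular, no two skeleton boxes conflict. Every relay and probe conflicts with a skeleton box and is therefore suppressed.

A probe must then conflict with an earlier skeleton box. The only candidates are its stop, its host, and the adjacent spacer. The last two come after the probe, so it conflicts with its stop. Thus $\boldsymbol z$ is consistent. □

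# G THE PROOF OF THEOREMS 1 AND 2

Apply the construction to the program of Lemma 1. It has $n=\Theta(mr)$ boxes and takes polynomial time. Nominal positions and sizes are integer combinations, with coefficients $O(n)$, of finitely many fixed rationals. Together with $\varepsilon=\varepsilon_0/n$, this gives $O(\log n)$-bit data. All sides are close to $1$, $\lambda$ or $\lambda'$, so the instance is regular.

Propositions 2–4 give the following alternative:

- If the polynomial system has no solution, the target is kept throughout $\mathcal Z$.
- If it has a solution, exactly the skeleton is kept on a set of positive volume. This set includes a point with nominal sizes and confidences.

It remains to choose $t$ and $box_{\rm gt}$, which we do before fixing $\sigma$ and $\varepsilon_0$. Let $box_{\rm gt}$ be the unit square centered at $(0,g)$ with $g\ge t$, and put $f(s)=\max\{1-s,0\}/(1+s)$. The target has IoU $f(g-t)+O(\varepsilon)$ with $box_{\rm gt}$. Every skeleton box has sides $1+O(\sigma)$ and center height at most $O(\sigma)$, so its IoU with $box_{\rm gt}$ is at most $f(g)+O(\sigma)$.

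*Proof of Theorem 1.* Let $d_\tau=(1-\tau)/(1+\tau)$, so that $f(d_\tau)=\tau$. Choose

$$t=d/2,\qquad g=t+d_\tau-\min\{d/4,d_\tau\}.$$

Then $0\le g-t<d_\tau<g$, and hence $f(g-t)>\tau>f(g)$. For small $\sigma$ and $\varepsilon_0$, the counterexamples are exactly the consistent points. Thus $V\ge\tau$ exactly when the system has no solution. The same holds after fixing all sizes and confidences at their nominal values. Fact 1 gives hardness, and Proposition 1(a) gives membership. □

*Proof of Theorem 2.* Since $f(d)=\eta$, we can choose a rational $t\in[d/2,d)$ with $f(t)<\eta+\delta$. Put $g=t$. For small $\sigma$ and $\varepsilon_0$, an unsolvable system gives $V\ge1-\delta$, and a solvable system gives $V\le\eta+\delta$.

Given $\ell<1-\eta$, choose a rational $\delta>0$ with $2\delta<1-\eta-\ell$. The verifier's answer is at most $\eta+\delta$ exactly when the system is solvable. A polynomial-time verifier thus gives NP ⊆ ∃ℝ ⊆ P. Deciding whether the minimum of a rational MILP is at most a given rational is in NP, so the second kind of verifier gives ∃ℝ ⊆ NP. □

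# H THE PROOF OF THEOREM 3

*Proof.* (a) Consider the following program, with $q$ squarings implemented by (3):

$$\text{input }s_0;\quad s_j:=4s_{j-1}^2\ \ (j=1,\dots,q);\quad\text{input }v;\quad\text{test }v>0;\quad\text{test }s_q-v>0.$$

It has $\Theta(q)$ instructions and needs $O(1)$ registers, so the construction has $n=\Theta(q)$ boxes. Use the ground truth from Theorem 1, for which counterexamples and consistent points coincide. Taking $s_0\ne0$ small and $v=s_q/2$ shows that the program accepts near zero. Hence $p(\mathcal Z)>0$.

Now take any counterexample. Its readings on wires have absolute value at most $3\varepsilon<1/8$. Propositions 3(a) and 2(a) give an accepting run with $|s_0|<1/8$, so

$$s_q=\tfrac14(4s_0)^{2^q}<2^{-2^q}.$$

The row for the test $v>0$ gives $v^-<0$, while the run gives $-v^-<v<s_q$. Let $e$ be the displacement of the pin defining $v^-$, so that $v^-=U(e)$. Since $|U(e)|\ge|e|$,

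$$-2^{-2^q}<e<0.$$

This coordinate is uniform on an interval of length $2\varepsilon_0/n$. Therefore $p(\mathcal Z)\le O(n)\,2^{-2^q}=2^{-2^{\Omega(n)}}$. Its nominal value has $O(\log n)$ bits, so any rational value at such a displacement has denominator at least $2^{2^q}/n^{O(1)}$.

(b) By Section B, membership in the set of counterexamples depends only on the signs of a family of polynomials of degree at most two, including those defining the faces of $\mathcal Z$. After clearing denominators, each has $O(b)$-bit integer coefficients and involves constantly many of the $5n$ variables. Discard any that vanish identically.

If $p(\mathcal Z)>0$, some counterexample makes all these polynomials nonzero. Its strict sign conditions define a set consisting entirely of counterexamples. By Fact 2, this set contains a rational point whose coordinates have at most $B=b\,2^{O(n)}$ bits, where we take $B\ge b$.

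At this point every polynomial has absolute value at least $2^{-O(B)}$. Its gradient within unit distance has norm at most $2^{O(b)}$. The signs are therefore constant on a cube of side $2^{-O(B)}$. Since $\mathcal Z$ has volume at most $2^{O(nb)}$,

$$p(\mathcal Z)\ge2^{-O(nB)}=2^{-b\,2^{O(n)}}.\qquad\square$$
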